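# COMMON DENOMINATORS AND DUALITY IN NONCONVEX VECTOR MINIMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Weighted weak duality for the Mond-Weir dual is known for convex objectives divided by a common positive affine denominator. For linear ratios in at least three essential variables, we prove that it holds under all convex constraints only if the objectives can be rewritten in this form. In two variables this is false: for odd $k\ge3$ we give $k$ linear ratios which satisfy weighted weak duality and need $(k+1)/2$ denominators, the largest possible number. For $k\ge5$, no smooth change of variables and scales makes them convex.

## 1. INTRODUCTION

Let $S\subseteq R^n$ be a nonempty open convex set, let $k\ge2$, and let $f:S\to R^k$ and $g:S\to R^m$ be differentiable. We study the problem

$$(P)\qquad \text{minimise } f(x)\ \text{ subject to } g(x)\le0,\ x\in S$$

and its Mond-Weir dual

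$$(D)\qquad \begin{aligned}&\text{maximise } f(y)\\ &\text{subject to } \lambda^T\nabla f(y)+\mu^T\nabla g(y)=0,\quad \mu^Tg(y)\ge0,\\ &\qquad\qquad\quad \lambda>0,\quad \mu\ge0,\quad y\in S.\end{aligned}$$

Gulati and Talaat [10, Theorem 3.1] showed that feasible solutions satisfy

$$\lambda^Tf(x)\ge\lambda^Tf(y) \tag{1}$$

when $\lambda^Tf$ is pseudoconvex and $\mu^Tg$ is quasiconvex. Their application is to objectives with a *common denominator*. This means that $f_i=\phi_i/\psi$, where the $\phi_i$ are differentiable and convex, $\psi$ is differentiable, concave and positive, and either $\psi$ is affine or all $\phi_i\ge0$. We ask how far (1) extends beyond this class.

Cambini, Martein and Schaible [3] characterised the pseudoconvexity of a sum of two linear ratios, and Bector *et al* [2] studied duality for pseudolinear objectives. Debreu and Koopmans [7] showed that a quasiconvex sum of nonconstant functions of separate variables has at most one nonconvex term. Ararat *et al* [1] extended that theory to deduce convexity from the quasiconvexity of all weighted sums, under locality and continuity assumptions. The convexification of a single function by a change of scale is treated in [6, 8, 13]. Wang and Ye [14] showed that a single smooth function without critical points is geodesically convex for some connection.

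Our results concern any number of objectives and assume no separability.

* For linear ratios in at least three essential variables, the class in [10] cannot be enlarged: (1) holds for all convex constraints only if there is a common affine denominator. The same is true for pseudolinear objectives with pairwise independent gradients (Theorem 3.4). Theorem 3.5 classifies the linear ratios in every dimension.
* For $C^2$ pseudoconvex objectives with pairwise independent gradients on the closure of a bounded set $S$, Theorem 3.6 decides when a smooth change of scales gives (1). In two variables it always does.
* Section 4 gives $k$ linear ratios on a regular $k$-gon, $k$ odd, which satisfy (1) although no three have a common denominator. For $k\ge5$ they cannot be made convex, even locally, by smooth changes of variables, scales or Riemannian metric. No example by linear ratios has this last property with fewer than five objectives.

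## 2. PRELIMINARIES

Vector inequalities are componentwise and gradients are row vectors. Generalised convexity is defined as in [11]. We use the following standard facts.

* A pseudoconvex function is quasiconvex. A differentiable quasiconvex function on $S$ with nowhere vanishing gradient is pseudoconvex.
* A differentiable convex function divided by a positive affine function is pseudoconvex.
* If $H$ is convex and $\alpha,\psi$ are affine with $\psi>0$, then $\psi H(\alpha/\psi)$ is convex.

We call $f$ *jointly pseudoconvex* if $\lambda^Tf$ is pseudoconvex on $S$ for every $\lambda>0$. A *rescaling* replaces each $f_i$ by $h_i\circ f_i$, where $h_i'>0$ on $f_i(S)$. Rescalings and changes of variables are called *smooth* if they are $C^2$. A *linear ratio* is a nonconstant function $\phi/\psi$ with $\phi,\psi$ affine and $\psi>0$ on $S$.

A function $u$ is *pseudolinear* if $u$ and $-u$ are pseudoconvex. In that case (see [5]), for $x,z\in S$,

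$$u(z)=u(x)\iff\nabla u(x)(z-x)=0. \tag{2}$$

In particular, the gradient of a nonconstant pseudolinear function never vanishes. We call the affine function $z\mapsto\nabla u(x)(z-x)$ the *level equation* of $u$ at $x$.

For nonconstant pseudolinear objectives, let $U_i$ be the linear span of all level equations of $f_i$. Then $\dim U_i\ge2$. The *number of essential variables* is

$$d=\dim(U_1+\dots+U_k)-1\le n.$$

If $\psi,\alpha_1,\dots,\alpha_d$ is a basis of this sum with $\psi(x)>0$, then by (2), $f$ depends near $x$ only on the $d$ ratios $\alpha_j/\psi$. Note that $d\ge3$ whenever $\nabla f$ has rank at least three at some point.

**LEMMA 1.** *If $f$ is jointly pseudoconvex, then $\lambda^Tf$ is quasiconvex for every $\lambda\ge0$. If $\lambda^Tf$ is pseudoconvex for every $\lambda\ge0$ with at most two nonzero entries, then $f$ is jointly pseudoconvex.*

PROOF: The first statement follows by taking limits. For the second, fix $x,y$ and consider the vectors
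$$\big(\nabla f_i(y)(x-y),\ f_i(x)-f_i(y)\big)\in R^2.$$
By Carathéodory's theorem, any nonnegative combination of them is a nonnegative combination of two. If its first coordinate is nonnegative, so therefore is its second. □

The next lemma is a differential form of the signed-ratio condition of Quah and Strulovici [12].

**LEMMA 2.** *Let each $f_i$ be $C^2$ and pseudoconvex. Then $f$ is jointly pseudoconvex if and only if, at every point of $S$,*

$$\frac{v^T\nabla^2f_i\,v}{\nabla f_i\,v}-\frac{v^T\nabla^2f_j\,v}{\nabla f_j\,v}\ge0\quad\text{whenever}\quad \nabla f_i\,v>0>\nabla f_j\,v. \tag{3}$$

PROOF: At the point in question, give $f_i$ and $f_j$ the weights $1/(\nabla f_iv)$ and $-1/(\nabla f_jv)$. The weighted sum has first derivative zero along $v$, and its second derivative is the left side of (3). Hence (3) is necessary by Lemma 1.

Conversely, let $p_i(\tau)$ be the derivative of $f_i(y+\tau(x-y))$. Pseudoconvexity implies that $p_i$ stays positive to the right of a point where it is positive, and negative to the left of a point where it is negative. Put
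$$I=\{i:p_i(0)>0\},\qquad J=\{j:p_j(1)<0\}.$$
For $i\in I$ and $j\in J$, integration of (3) gives
$$p_i(1)/p_i(0)\ge p_j(1)/p_j(0)>0.$$
So there is $c>0$ with $p_i(1)\ge cp_i(0)$ for all $i\in I\cup J$. The other indices satisfy $p_i(1)\ge0\ge cp_i(0)$. Thus $\lambda^Tp(0)\ge0$ implies $\lambda^Tp(1)\ge0$. The same holds with any $\tau\in(0,1)$ in place of $1$, and integration gives $\lambda^Tf(x)\ge\lambda^Tf(y)$. □

**LEMMA 3.** *A nonconstant pseudolinear $f_i$ has $\dim U_i=2$ if and only if it is a rescaling of a linear ratio $\phi/\psi$. In that case $U_i=\operatorname{span}(\phi,\psi)$.*

PROOF: The level equations of a rescaling of $r=\phi/\psi$ are nonzero multiples of $\phi-r(x)\psi$. This proves one implication.

Now let $\alpha,\beta$ be a basis of $U_i$. A common zero in $S$ would make $f_i$ constant, by (2). Separating the convex set $(\alpha,\beta)(S)$ from the origin gives a nonzero $\psi\in U_i$ with $\psi\ge0$ on $S$. Since $S$ is open, $\psi>0$ there.

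Complete $\psi$ to a basis $\phi,\psi$. By (2), $f_i$ and $r=\phi/\psi$ have the same level sets, so $f_i=h\circ r$ with $h$ injective. Restriction to lines transversal to the level sets shows that $h$ is differentiable with $h'\ne0$. After a change of sign of $\phi$ if necessary, $h'>0$. □

## 3. DUALITY

We first identify the objectives for which (1) holds whatever the convex constraints.

**THEOREM 3.1.** (Weak Duality). *Inequality (1) holds for all feasible solutions and every differentiable convex $g$ if and only if $f$ is jointly pseudoconvex. Otherwise it fails for a single affine constraint.*

PROOF: Sufficiency is [10, Theorem 3.1]. If $f$ is not jointly pseudoconvex, there are $\lambda>0$ and $x,y\in S$ with $\lambda^T\nabla f(y)(x-y)\ge0$ and $\lambda^Tf(x)<\lambda^Tf(y)$. Take $g(z)=-\lambda^T\nabla f(y)(z-y)$. Then $x$ and $(y,\lambda,1)$ are feasible and violate (1). □

REMARK 1. The weaker assertion that $f(x)$ does not dominate $f(y)$ needs only the pseudoconvexity of each $f_i$. Our results concern (1), which bounds the weighted problem and is the route to proper efficiency in [10].

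**THEOREM 3.2.** *Let $f_1,f_2$ be pseudolinear, with linearly independent gradients throughout $S$. If $f_1+f_2$ is quasiconvex, then $\dim(U_1+U_2)=3$.*

PROOF: Fix $x_0\in S$ and $i\in\{1,2\}$. Choose $n$ affinely independent points in the level set of $f_i$ through $x_0$, and draw the normal line through each. On these lines $f_i$ has nonvanishing derivative, and so has a differentiable inverse. Interpolating through the $n$ points where $f_i=s$, we obtain nonconstant affine functions $L_i(s)$ whose zero sets in $S$ are the sets $\{f_i=s\}$. They are differentiable in $s$ on an open interval $I_i$ containing $f_i(x_0)$.

Differentiation of $L_i(f_i(x))(x)=0$ gives

$$\nabla L_i(s)+L_i'(s)(x)\,\nabla f_i(x)=0\qquad\text{when } f_i(x)=s. \tag{4}$$

In particular $L_i'(s)(x)\ne0$ at these points.

Shrink the intervals so that $F=\{x\in S:f_1(x)=s,\ f_2(x)=t\}$ is nonempty for every $(s,t)\in I_1\times I_2$. This set is relatively open in an affine subspace of codimension two. The function $u=f_1+f_2$ has nonvanishing gradient, so it is pseudoconvex.

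For $x,y\in F$ we have $\nabla u(x)(y-x)=0$. Hence $u(z)\ge u(x)=u(y)$ whenever $\nabla u(x)(z-y)\ge0$. It follows that $\nabla u(y)$ is a multiple of $\nabla u(x)$. By (4), $L_1'(s)/L_2'(t)$ is therefore a nonzero constant $c$ on $F$, and so
$$L_1'(s)-cL_2'(t)\in\operatorname{span}\big(L_1(s),L_2(t)\big).$$
Consequently

$$E(s,t):=\operatorname{span}\big(L_1(s),L_2(t),L_2'(t)\big)=\operatorname{span}\big(L_1(s),L_1'(s),L_2(t)\big).$$

This space has dimension three, since $L_1(s)$ and $L_2(t)$ are independent and vanish on $F$, while $L_2'(t)$ does not.

Fix $t$ and pass to the quotient by $\operatorname{span}(L_2(t),L_2'(t))$. The image of $L_1(s)$ is nonzero and its derivative is parallel to it, so its direction is constant. Thus $E(s,t)$ is independent of $s$, and by symmetry of $t$.

The level equations of $f_1$ and $f_2$ in any sufficiently small neighbourhood of $x_0$ lie in this space. They also span it, because $L_1'$ is a limit of difference quotients. The space so attached to $x_0$ is therefore locally constant in $x_0$. Since $S$ is connected, it is constant and equals $U_1+U_2$. □

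REMARK 2. Only one weighted sum was used. For example, no positive weighted sum of rescalings of $x_1/x_2$ and $x_3$ is quasiconvex on any open convex subset of $\{x_2>0\}$.

**THEOREM 3.3.** *Let $f_1,f_2$ be rescaled linear ratios with $U_1\ne U_2$, and let $\lambda f_1+f_2$ be quasiconvex for every scalar $\lambda>0$. Then $U_1\cap U_2$ is spanned by a function $\psi$ which is positive on $S$, and $\psi f_1$, $\psi f_2$ are convex.*

PROOF: If $U_1\cap U_2=\{0\}$, the two level equations at each point are independent, and hence so are the gradients. This contradicts Theorem 3.2. Thus $U_1=\operatorname{span}(\psi,\alpha)$ and $U_2=\operatorname{span}(\psi,\beta)$, with $\psi,\alpha,\beta$ independent.

Take either sign of $\psi$ for which $S^+=\{x\in S:\psi(x)>0\}$ is nonempty. On $S^+$ the map $(X,Y)=(\alpha/\psi,\beta/\psi)$ has rank two and takes segments onto segments. Its image $T$ is open and convex. We have $f_1=H_1(X)$ and $f_2=H_2(Y)$, and by changing the signs of $\alpha,\beta$ we may assume that $H_1',H_2'>0$. Every function $\lambda H_1(X)+H_2(Y)$ is quasiconvex on $T$.

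We claim that $H_1$ and $H_2$ are convex. This follows from [7], but a direct proof is short. It suffices to work in an open rectangle contained in $T$. If $H_1$ is not convex there, some equally spaced points $X_-<X_0<X_+$ give successive increments $\Delta_->\Delta_+>0$ of $H_1$. Equally spaced points $Y_-<Y_0<Y_+$ give successive increments $D_-,D_+$ of $H_2$ whose ratio tends to one as the spacing tends to zero. We may therefore choose the spacing and $\lambda$ so that
$$D_+/\Delta_-<\lambda<D_-/\Delta_+.$$
Then $\lambda H_1+H_2$ is smaller at both $(X_-,Y_+)$ and $(X_+,Y_-)$ than at their midpoint, a contradiction. The proof for $H_2$ is the same.

Suppose that $\psi(x_0)=0$ for some $x_0\in S$. Then $\psi$ is a multiple of the level equation of $f_1$ at $x_0$, and $\alpha(x_0)\ne0$. Choose the sign of $\psi$ so that $f_1<f_1(x_0)$ on $S^+$. As $x\to x_0$ in $S^+$, $X$ tends to $+\infty$ or to $-\infty$, and $H_1(X)$ tends to the finite value $f_1(x_0)$ strictly from below. This is impossible for a convex function.

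Hence we may take $S^+=S$. The functions $\psi f_1=\psi H_1(\alpha/\psi)$ and $\psi f_2=\psi H_2(\beta/\psi)$ are then convex. □

**THEOREM 3.4.** (Common Denominator). *Suppose that either*

(i) *every $f_i$ is a rescaled linear ratio, or*

(ii) *every $f_i$ is pseudolinear and the gradients are pairwise linearly independent throughout $S$.*

*If $d\ge3$, then $f$ is jointly pseudoconvex if and only if there is an affine function $\psi>0$ on $S$ such that every $\psi f_i$ is convex.*

PROOF: If $\psi$ exists, each $\lambda^Tf$ is a convex function divided by $\psi$, and so is pseudoconvex.

Conversely, let $f$ be jointly pseudoconvex. In case (ii), Lemma 1 and Theorem 3.2 give $\dim(U_i+U_j)=3$ for $i\ne j$. If some $U_i$ had dimension three, it would contain all the others, and $d$ would be two. So all the $U_i$ have dimension two, and Lemma 3 reduces (ii) to (i).

In case (i), any two different spaces $U_i,U_j$ meet in a line, by Theorem 3.3. Number the objectives so that $U_1\ne U_2$. Put $E=U_1+U_2$, and let $\psi>0$ span $U_1\cap U_2$.

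Since $d\ge3$, some $U_j$ is not contained in $E$. Each such $U_j$ meets $E$ in a single line, which must lie in both $U_1$ and $U_2$. This line is therefore $R\psi$. Each $U_l\subseteq E$ meets such a $U_j$ inside $U_j\cap E$, and so also contains $\psi$.

Thus $\psi$ lies in every $U_i$. For each $i$ choose $j$ with $U_j\neq U_i$. Theorem 3.3 shows that $\psi f_i$ is convex. □

The function $\psi$ need not be one of the given denominators, as $(1/x_1,1/x_2,1/x_3)$ on the positive orthant shows. The next result covers all values of $d$.

**THEOREM 3.5.** (Linear Ratios). *Let $f_i=\phi_i/\psi_i$, $i=1,\dots,k$, be linear ratios.*

(a) *$f$ is jointly pseudoconvex if and only if for each pair $i\ne j$ there are numbers $a,a'\ge0$ and $b,b'\in R$ such that*
$$\psi_{ij}:=a\phi_i+b\psi_i=a'\phi_j+b'\psi_j>0\quad\text{on } S. \tag{5}$$
*In that case $\psi_{ij}$ is a common denominator of $f_i$ and $f_j$.*

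(b) *Some rescaling of $f$ is jointly pseudoconvex if and only if (5) can be solved for each pair without the sign conditions on $a,a'$.*

PROOF: (a) The function $\phi_i^2/\psi_i$ is convex and not affine. Hence
$$(a\phi_i+b\psi_i)f_i=a\phi_i^2/\psi_i+b\phi_i$$
is convex exactly when $a\ge0$. Sufficiency now follows from Lemma 1. Necessity follows from Theorem 3.3 when $U_i\ne U_j$.

If $U_i=U_j$, write $\phi_j=\alpha\phi_i+\beta\psi_i$ and $\psi_j=\gamma\phi_i+\delta\psi_i$, with $\Delta=\alpha\delta-\beta\gamma\ne0$. If $\gamma\ge0$, take $\psi_{ij}=\psi_j$. If $\gamma<0<\Delta$, take $\psi_{ij}=\psi_i=(\alpha\psi_j-\gamma\phi_j)/\Delta$.

In the remaining case $f_j=M(f_i)$, where $M(s)=(\alpha s+\beta)/(\gamma s+\delta)$ has $M'<0$ and $M''<0$ on $f_i(S)$. For $s_0\in f_i(S)$, the function $M(s)-M'(s_0)s$ has a strict local maximum at $s_0$. Then $f_j-M'(s_0)f_i$ is not quasiconvex, so this case does not occur.

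(b) Necessity follows from Theorem 3.3, and is trivial for pairs with $U_i=U_j$. For sufficiency, note that $\psi_{ij}h_i(f_i)=\psi_iG(f_i)$ with $G(s)=(as+b)h_i(s)$, and that $as+b>0$ on $f_i(S)$. The function $G$ is convex if
$$h_i''(s)/h_i'(s)\ge-2a/(as+b).$$
Choose $h_i$ with $h_i'>0$ so that $h_i''/h_i'$ is the maximum of these $k-1$ continuous functions. Every rescaled pair then has a common affine denominator, and Lemma 1 applies. □

We now drop pseudolinearity.

**THEOREM 3.6.** (Rescaling). *Let $S$ be bounded. Let each $f_i$ be pseudoconvex on $S$ and $C^2$ near the closure $\bar S$, and let the gradients be pairwise linearly independent on $\bar S$. The following are equivalent.*

(i) *$(h_1\circ f_1,\dots,h_k\circ f_k)$ is jointly pseudoconvex for some $h_i\in C^2(R)$ with $h_i'>0$.*

(ii) *There is a constant $C$ such that, throughout $S$ and for all $i\ne j$,*
$$\left(\Big[\nabla\log\frac{\|\nabla f_i\|}{\|\nabla f_j\|}\Big]w\right)^2\le C\,w^T(\nabla^2f_i+\nabla^2f_j)w\quad\text{whenever }\nabla f_i\,w=\nabla f_j\,w=0. \tag{6}$$

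(iii) *$(e^{Nf_1},\dots,e^{Nf_k})$ is jointly pseudoconvex for all sufficiently large $N$.*

PROOF: By Lemma 2 we may work with one pair, say $f_1,f_2$. All $O$-constants below are uniform on $S$.

At a point of $S$, put $a_i=\nabla f_i$ and let $Q_i$ be the Hessian bilinear form. Pseudoconvexity makes $Q_i$ positive semidefinite on $\ker a_i$. Choose uniformly bounded vectors $e_1,e_2$ with $a_1e_1=a_2e_2=1$ and $a_1e_2=a_2e_1=0$. For $w\in\ker a_1\cap\ker a_2$, put
$$q=\big(Q_1(w,w)+Q_2(w,w)\big)^{1/2},\qquad \rho(w)=Q_1(w,e_1)-Q_2(w,e_2).$$

The derivative of $\log\|\nabla f_i\|$ along $w$ is $Q_i(w,a_i^T/\|a_i\|^2)$. Since $e_i-a_i^T/\|a_i\|^2\in\ker a_i$, the Cauchy-Schwarz inequality shows that this derivative differs from $Q_i(w,e_i)$ by $O(q)$. Hence (6) is equivalent to $\rho(w)=O(q)$.

The vectors to be tested in (3) are $v=w+se_1-te_2$ with $s,t>0$. Define $A,B\ge0$ by
$$A^2=Q_1(w-te_2,w-te_2),\qquad B^2=Q_2(w+se_1,w+se_1).$$
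The triangle inequality for seminorms gives

$$A,B\le q+O(s+t),\qquad q\le A+B+O(s+t). \tag{7}$$

Put $N_i=h_i''(f_i)/h_i'(f_i)$. On expansion, the left side of (3) for the rescaled pair is

$$\frac{A^2}{s}+\frac{B^2}{t}+2\rho(w)+N_1s+N_2t+O(s+t), \tag{8}$$

where the last term does not depend on the rescaling.

Assume (i). Then the $N_i$ are bounded and (8) is nonnegative. Taking $t=s$ and using (7), we get $-2\rho(w)\le4q^2/s+O(s)$ for all $s>0$. Take $s=q$, or let $s\to0$ if $q=0$, and repeat with $-w$. This gives $\rho(w)=O(q)$, which is (ii).

Assume (ii), and let $N_1=N_2=N$. By (7), $\rho(w)=O(A+B+s+t)$. Also $A^2/s+Ns/2\ge\sqrt{2N}A$, and similarly for $B$ and $t$. So (8) is at least
$$(\sqrt{2N}-C')(A+B)+(N/2-C')(s+t)$$
for some $C'$ independent of $N$. This proves (iii). Clearly (iii) implies (i). □

**COROLLARY.** *Under the hypotheses of Theorem 3.6, if $n=2$ then $(e^{Nf_1},\dots,e^{Nf_k})$ is jointly pseudoconvex for all large $N$. If the $f_i$ are positive on $\bar S$, the same holds for $(f_1^N,\dots,f_k^N)$.*

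PROOF: Only $w=0$ occurs in (6). For the second statement use $\log f_i$. □

REMARK 3. Condition (6) is a relative form of Fenchel's convexification condition [8, 13]. Convexity of $e^{Nf_i}$ requires such a bound for $\log\|\nabla f_i\|$ itself, on all of $\ker\nabla f_i$. Here only differences are bounded, and only on the common kernels.

## 4. APPLICATION

We construct fractional problems in the plane for which the conclusion of Theorem 3.4 fails. Let $k\ge3$ be odd, put $\theta=\pi-\pi/k$, and define
$$\ell_j(x)=1-x_1\cos j\theta-x_2\sin j\theta,$$
with indices modulo $k$. The set $S$ on which all $\ell_j>0$ is an open regular $k$-gon. Our problem is

$$(FP)\qquad\text{minimise } f(x)=\left[\frac{\ell_1(x)}{\ell_2(x)},\frac{\ell_2(x)}{\ell_3(x)},\dots,\frac{\ell_k(x)}{\ell_1(x)}\right]\ \text{ subject to } g(x)\le0,\ x\in S.$$

The functions $\ell_j$ and $\ell_{j+1}$ vanish together at
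$$p_j=r\big(\cos(j+\tfrac12)\theta,\ \sin(j+\tfrac12)\theta\big),\qquad r=1/\sin(\pi/2k).$$
These points are the vertices of a larger regular $k$-gon, so no three are collinear. The space $U_j$ consists of the affine functions vanishing at $p_j$.

**THEOREM 4.1.** *The objective of $(FP)$ is jointly pseudoconvex on $S$, so (1) holds for every differentiable convex $g$. No three of its components have a common denominator on any nonempty open convex subset of $S$, even after rescaling.*

PROOF: We first show that no line $p_ip_j$ meets $S$. The line $p_{j-1}p_j$ is $\{\ell_j=0\}$. Any other pair subtends an angle of at most $\pi-3\pi/k$ at the origin. Its line therefore has distance at least
$$r\sin(3\pi/2k)=1+2\cos(\pi/k)\ge2$$
from the origin. On the other hand, $S$ lies in the open disc of radius $1/\cos(\pi/k)\le2$.

Hence some affine $\psi_{ij}$ vanishes at $p_i$ and $p_j$ and is positive on $S$. Write $\psi_{ij}=a\ell_i+b\ell_{i+1}$. Evaluation at the midpoint of the side $\ell_{i+1}=0$ gives $a\ge0$. The same argument applies to $j$. By Theorem 3.5(a), $f$ is jointly pseudoconvex.

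Suppose that $\psi$ is a common denominator, near a point $x$, of three rescaled objectives $F_j=h_j\circ f_j$. For each of them, $G=\psi\cdot(F_j-F_j(x))$ is convex and vanishes on the level segment of $f_j$ through $x$. The gradient of a differentiable convex function is constant along an open segment on which the function is constant. On this segment, with $s=f_j(x)$,
$$\nabla G=h_j'(s)\,\frac{\psi}{\ell_{j+1}}\,(\nabla\ell_j-s\nabla\ell_{j+1}).$$
So $\psi/\ell_{j+1}$ is constant on the segment.

The line containing the segment passes through $p_j$, where $\ell_{j+1}=0$. Thus the affine function $z\mapsto\psi(x)+\nabla\psi(x)(z-x)$ vanishes at $p_j$. It has three noncollinear zeros, which contradicts $\psi(x)>0$. □

To divide the objectives of $(FP)$ into groups with common denominators, one therefore needs $(k+1)/2$ groups. By Theorem 3.5(a), $\lceil k/2\rceil$ groups suffice for any $k$ jointly pseudoconvex linear ratios, so the example is extremal.

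For $k=3$ the objectives become convex in the coordinates $\log f_1,\log f_2$. No such reduction exists for larger $k$.

**THEOREM 4.2.** *Let $k\ge5$ be odd, and let $F$ be any smooth rescaling of the objective of $(FP)$. There is no nonempty open subset of $S$ on which*

(i) *the $F_j$ become convex, or acquire a common denominator, after a $C^2$ diffeomorphic change of variables, or*

(ii) *all the $F_j$ are geodesically convex for one smooth Riemannian metric or affine connection.*

PROOF: Suppose that (i) or (ii) holds near $x$. Let $a_j$ and $Q_j$ be the gradient and Hessian form of $f_j$ at $x$, and put $N_j=h_j''(f_j(x))/h_j'(f_j(x))$. We claim that some symmetric bilinear map $\Gamma:R^2\times R^2\to R^2$ satisfies

$$Q_j(v,v)+a_j\Gamma(v,v)+N_j(a_jv)^2\ge0\qquad\text{for all } v \text{ and } j. \tag{9}$$

In case (ii), let $\Gamma(v,v)$ be the acceleration of the geodesic through $x$ with velocity $v$.

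In case (i), normalise the change of variables $\Phi$ by an affine map so that $\Phi(0)=x$ and $\nabla\Phi(0)$ is the identity. Let $\psi$ be the common denominator, with $\psi=1$ in the convex case. The function
$$\tau\mapsto\psi(\tau v)\big(F_j(\Phi(\tau v))-F_j(x)\big)$$
is convex and has a second order expansion at $0$. Its coefficient of $\tau^2$ is nonnegative, which gives (9) with
$$\Gamma(v,v)=\nabla^2\Phi(0)(v,v)+2\,\frac{\nabla\psi(0)v}{\psi(0)}\,v.$$

Put $t_j=p_j-x$. Differentiating $\ell_{j+1}f_j=\ell_j$ once and twice, we find

$$a_jv=\frac{\sin\theta}{\ell_{j+1}(x)^2}\det(t_j,v),\qquad Q_j(t_j,v)=a_jv. \tag{10}$$

Consider the binary cubic $c(v)=\det(v,\Gamma(v,v))$, which is familiar from the theory of geodesic webs [9]. Taking $v=t_j$ in (9) gives $c(t_j)\ge0$.

The $t_j$ are pairwise independent, because no line $p_ip_j$ meets $S$. Every binary cubic therefore satisfies

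$$\sum_{j=1}^5\frac{c(t_j)}{W_j}=0,\qquad W_j=\prod_{l\le5,\ l\ne j}\det(t_j,t_l). \tag{11}$$

Indeed, after a rotation we can write $t_j=\alpha_j(1,\tau_j)$, and (11) then says that the fourth divided difference of $c(1,\tau)$ vanishes.

Each $W_j$ is continuous in $x$ and has no zero in $S$, so its sign can be found at $x=0$. There $\det(t_j,t_l)=r^2\sin((l-j)\theta)$, which has the sign of $(-1)^{l-j+1}(l-j)$ because $|l-j|<k$. The sign of $W_j$ is thus $(-1)^{(19-5j)+(j-1)}=1$.

It follows from (11) that $c(t_1)=\dots=c(t_5)=0$. Hence $c$ vanishes identically, and
$$\Gamma(v,w)=\omega(v)w+\omega(w)v$$
for some linear form $\omega$.

The positive semidefinite form (9) now vanishes at $t_j$, so $t_j$ lies in its kernel. By (10) this means $(1+\omega(t_j))a_j=0$. Thus $\omega(p_j-x)=-1$ for every $j$. The points $p_j$ are then collinear, a contradiction. □

The number five cannot be lowered, in any dimension.

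**THEOREM 4.3.** *Let $f$ consist of at most four linear ratios and be jointly pseudoconvex on an open convex set in $R^n$. Near each point $x_0$ of this set, a smooth change of variables and a smooth rescaling make all the objectives convex.*

PROOF: If $d\ge3$, Theorem 3.4 gives $f_i=\phi_i/\psi$ with $\phi_i$ convex and $\psi$ affine. Make the Charnes-Cooper substitution [4] $z=(x-x_0)/\psi(x)$. Then $\tau=1/\psi$ is affine in $z$, and $f_i=\tau\phi_i(x_0+z/\tau)$ is convex.

If $d\le2$, the $d$ ratios on which $f$ depends have independent gradients and can be completed to local coordinates. We may therefore assume $n=d$. An objective depending on only one coordinate becomes locally convex under $s\mapsto e^{Ns}$ for large $N$. This settles $d=1$.

Let $d=2$. If $U_i\ne U_j$, the gradients of $f_i$ and $f_j$ are independent. Otherwise $U_i\cap U_j$ would contain a nonzero function vanishing at a point of the domain, contrary to Theorem 3.3. If only two different spaces $U_i$ occur, take two corresponding objectives as coordinates. Each objective then depends on one coordinate, and we are done.

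In the other cases choose $t_i\ne0$ with $\nabla f_i(x_0)t_i=0$, and put $\Phi(z)=x_0+z+\frac12\Gamma(z,z)$. If

$$t_i^T\nabla^2f_i(x_0)t_i+\nabla f_i(x_0)\Gamma(t_i,t_i)>0, \tag{12}$$

then $e^{Nf_i\circ\Phi}$ has positive definite Hessian near $0$ for large $N$.

Suppose that the $U_i$ are all different. The second term in (12) is a nonzero multiple of $\det(t_i,\Gamma(t_i,t_i))$. Every binary cubic has the form $\det(v,\Gamma(v,v))$, and a binary cubic can take arbitrary values at four pairwise independent vectors. So (12) can be arranged for all $i$.

It remains to treat $k=4$ with exactly one coincidence, say $U_1=U_2$. Use coordinates in which $f_1$ is the first coordinate, and take $\Gamma(z,z)=(0,q(z))$ with $q$ a quadratic form. Then $f_1\circ\Phi$ and $f_2\circ\Phi$ depend only on $z_1$. The partial derivatives of $f_3$ and $f_4$ in the second coordinate are nonzero, and $q(t_3),q(t_4)$ can be prescribed. So (12) can be arranged for $i=3,4$. □

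REMARK 4. Pseudolinearity cannot be dropped from Theorem 3.4, even when $\nabla f$ has rank three somewhere. Take $k=3$ and $n\ge3$, and on a small ball about the origin of $R^2\times R^{n-2}$ put
$$G_j(x,z)=\frac{\ell_j(x)+\|z\|^2}{\ell_{j+1}(x)}.$$
These functions are positive and pseudoconvex, with pairwise independent gradients in $x$. Their Jacobian has rank three at $(0,z)$ for $z\ne0$.

If $w=(w',w'')$ and $\nabla G_jw=0$, then $w^T\nabla^2G_jw=2\|w''\|^2/\ell_{j+1}$. A nonzero vector in the common kernel of two gradients has $w''\ne0$. By compactness, (6) holds for the functions $\log G_j$, so $(G_1^N,G_2^N,G_3^N)$ is jointly pseudoconvex for large $N$. Restriction to $z=0$ and Theorem 4.1 show that it has no common denominator.
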